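# A SHORT PROOF OF THE FIRST-STAGE CONVERGENCE RATES FOR ADDITIVE MODELS WITH ERRORS-IN-VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Otsu and Taylor (2022) estimate an additive regression with one mismeasured covariate by series least squares with ridge-deconvolved moments. They derive uniform convergence rates for this first-stage estimator when the measurement error is classical and has a known density, either ordinary smooth of order $\beta>1/2$ or supersmooth. This paper gives a short, self-contained proof of their rate theorem under their smoothness, basis and tuning conditions, for a response with finite variance. We write all estimated moments as integrals against one real kernel, so that one variance inequality and one bias inequality replace the entry-by-entry analysis of the Gram matrix. The argument also reduces the estimation terms in the rates by the square root of the series length.

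## 1. Introduction

Additive regression models are attractive because their components can be estimated at one-dimensional rates (Stone, 1985). This matters even more when a covariate is observed with error, since deconvolution is slow already in one dimension. We consider the model

$$Y=\mu+g(X^*)+m_1(Z_1)+\cdots+m_D(Z_D)+U, \tag{1.1}$$

in which $Y$ and $Z=(Z_1,\ldots,Z_D)$ are observed, while the scalar $X^*$ is seen only through

$$X=X^*+\epsilon. \tag{1.2}$$

Dong, Otsu and Taylor (2022, hereafter DOT) adapt the two-stage method of Horowitz and Mammen (2004) to this model. Their first stage is a series regression whose moments are recovered by the ridge method of Hall and Meister (2007). Their central result, Theorem 2, bounds its coefficient error and its uniform error when the distribution of $\epsilon$ is known. We prove that theorem in full, for both ordinary smooth and supersmooth errors. Their later results, on the second-stage limiting distribution and on unknown error distributions, build on this theorem and are not revisited here. Han and Park (2018) study a different estimator, based on smooth backfitting.

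The only earlier proof we know is that of DOT. It sorts the entries of the Gram matrix into seven types and bounds a bias sum and a variance sum for each, using double Fourier integrals and Bessel's inequality. Our proof differs in three ways. First, the estimated moments are values of a single linear functional, so the variance of a whole vector or matrix follows from one application of the Cauchy–Schwarz inequality. Second, we bound the bias of the Gram matrix in operator norm, which requires no summation over basis functions. Third, the Gram matrix only has to be consistent, because the rate comes from the moment of the regression residual. This last point is the source of the improved bounds.

Each ingredient has precedents. Butucea and Taupin (2008) integrate a least squares criterion against a deconvolution kernel and bound its bias and variance, for a parameter of fixed dimension. Treating the Gram matrix and the residual moment separately is standard for series estimators (Newey, 1997; Belloni, Chernozhukov, Chetverikov and Kato, 2015), and Loh and Wainwright (2012) do so for linear regression with noisy covariates. Our Lemma 1 is essentially the risk calculation of Hall and Meister (2007, Theorem 4.1), which we reprove in a few lines. Conditioning on at most two coordinates of $Z$, and the passage from coefficients to uniform rates, are as in DOT.

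Section 2 defines the estimator and gives its kernel form. Section 3 states the rates and compares them with those of DOT, and Section 4 concludes. Appendix A proves the theorems from two lemmas, which are proved in Appendix B.

**Notation.** For a function, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L_2(\mathbb R)$ and supremum norms, and $f^{\rm ft}(t)=\int f(x)e^{\mathrm itx}dx$, extended to $L_2$ as usual. From Fourier analysis we use only Plancherel's theorem, by which $f\mapsto(2\pi)^{-1/2}f^{\rm ft}$ is unitary on $L_2$, and the identity $(f_1*f_2)^{\rm ft}=f_1^{\rm ft}f_2^{\rm ft}$ for $f_1\in L_2$ and $f_2\in L_1$. For vectors and matrices, $\|\cdot\|$ is the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ is the operator norm. The Lebesgue measure of $\mathcal I$ is $|\mathcal I|$. The symbol $\lesssim$ denotes an inequality for all large $n$, up to a constant that does not depend on $n$, $\kappa$, or the test vectors and functions involved.

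## 2. Setup and estimator

The function $g$ is estimated on a known compact set $\mathcal I$, and each $m_d$ on $[-1,1]$.

**Assumption 1.**

**(1):** $\epsilon$ has a known density $f_\epsilon$ and is independent of $(Y,X^*,Z)$.

**(2):** $(X^*,Z)$ has a density, and $Z$ takes values in $[-1,1]^D$.

**(3):** $E[U|X^*,Z]=0$.

Let $\{p_k\}_{k\ge1}$ and $\{q_k\}_{k\ge1}$ be bounded real basis functions supported on $\mathcal I$ and $[-1,1]$, respectively, and let $p_0$ be the indicator of $\mathcal I$. Given a series length $\kappa$, let $P=P(x,z)$ be the vector that stacks the blocks

$$P_{(0)}=(p_0(x),p_1(x),\ldots,p_\kappa(x))',\qquad P_{(d)}=p_0(x)\,(q_1(z_d),\ldots,q_\kappa(z_d))',\quad d=1,\ldots,D.$$

Thus $P=0$ for $x\notin\mathcal I$. For a function $F(y,x,z)$, we abbreviate $E[F(Y,X^*,Z)]$ to $E[F]$.

Every entry of $M=E[PP']$ and of $E[PY]$ has the form $E[p(X^*)Q]$, where $Q$ is a function of $(Y,Z)$. DOT estimate it by

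$$\hat E[p(X^*)Q]=\frac1{2\pi}\int\Big(\frac1n\sum_{j=1}^nQ_je^{\mathrm itX_j}\Big)R_n(t)\,p^{\rm ft}(-t)\,dt,\qquad R_n(t)=\frac{f_\epsilon^{\rm ft}(-t)|f_\epsilon^{\rm ft}(t)|^r}{\{|f_\epsilon^{\rm ft}(t)|\vee n^{-\zeta}\}^{r+2}}, \tag{2.1}$$

with tuning parameters $r$ and $\zeta$. Put $\hat M=\hat E[PP']$. Their estimator is

$$\hat\theta=(\hat\mu,\hat\theta^0_1,\ldots,\hat\theta^0_\kappa,\ldots,\hat\theta^D_1,\ldots,\hat\theta^D_\kappa)'=(\Re\hat M)^{-1}\Re\hat E[PY],$$

$$\hat g=\sum_{k=1}^\kappa\hat\theta_k^0p_k,\qquad \hat m_d=\sum_{k=1}^\kappa\hat\theta_k^dq_k,$$

where $\Re$ is the real part and a singular matrix is inverted in the Moore–Penrose sense.

**Remark 1.** [Kernel form] All error densities considered below are square integrable. Since $|R_n|\le n^{2\zeta}|f_\epsilon^{\rm ft}|$ and $R_n(-t)=\overline{R_n(t)}$, there is a real function $L_n\in L_2$ with $L_n^{\rm ft}=R_n$. The transform of $L_n(\cdot-X_j)$ is $e^{\mathrm itX_j}R_n(t)$. By Plancherel's theorem, (2.1) is therefore a special case of

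$$\hat E[F]=\frac1n\sum_{j=1}^n\int F(Y_j,x,Z_j)\,L_n(x-X_j)\,dx. \tag{2.2}$$

We take (2.2) as the definition of $\hat E$ for scalar, vector and matrix valued $F$. It is linear in $F$ and real for real $F$, so the real parts in $\hat\theta$ can be dropped.

## 3. Asymptotic properties

Let $\mathcal F_{\alpha,c}=\{f\in L_2:\int|f^{\rm ft}(t)|^2(1+t^2)^\alpha dt\le c\}$ for $\alpha,c>0$. Call a pair $(V,W)$ *admissible* if $V=1$ and $W$ consists of at most two coordinates of $Z$, or if $V=Y$ and $W$ consists of at most one. For such a pair, define

$$\psi_w(x)=E[V|X^*=x,W=w]\,f_{X^*|W=w}(x),$$

where an empty $W$ means that there is no conditioning on $Z$.

**Assumption 2.**

**(1):** The observations $(Y_j,X_j,Z_j)$, $j=1,\ldots,n$, are i.i.d. from (1.1) and (1.2), $E[Y^2]<\infty$, and $Z$ has a bounded density.

**(2):** $\psi_w\in\mathcal F_{\alpha,c}$ for every admissible pair and every $w$.

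**(3):** Each of $\{p_k\}_{k\ge1}$ and $\{q_k\}_{k\ge1}$ is orthonormal in $L_2$.

**(4):** $\lambda_{\min}(M)\ge\underline\lambda>0$ for all $\kappa$, and $\sup_{x,z}\|P(x,z)\|=O(\kappa^{1/2})$. For each $\kappa$ there is a vector $\theta_0=(\mu,\theta^0_{0,1},\ldots,\theta^D_{0,\kappa})'$ such that

$$\sup_{\mathcal I}\Big|g-\sum_{k=1}^\kappa\theta^0_{0,k}p_k\Big|+\sum_{d=1}^D\sup_{[-1,1]}\Big|m_d-\sum_{k=1}^\kappa\theta^d_{0,k}q_k\Big|=O(\kappa^{-2}).$$

**(5):** $r\ge0$ and $\zeta>0$ are fixed, and $\kappa\to\infty$ with $n$.

The density $f_\epsilon$ is *ordinary smooth* of order $\beta$ if $|f_\epsilon^{\rm ft}(t)|(1+|t|)^\beta$ lies between two positive constants on $\mathbb R$. It is *supersmooth* of order $\gamma$ if the same holds for $|f_\epsilon^{\rm ft}(t)|e^{\nu|t|^\gamma}$ with some $\nu>0$. In these two cases we set

$$(v_n,b_n)=\begin{cases}\big(n^{\zeta+\frac{\zeta}{2\beta}-\frac12},\ n^{-\frac{\alpha\zeta}{\beta}}\big)&\text{(ordinary smooth)},\\[2pt] \big(n^{2\zeta-\frac12},\ (\log n)^{-\frac\alpha\gamma}\big)&\text{(supersmooth)}.\end{cases}$$

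These sequences bound the orders of the standard deviation and the bias of a single estimated moment.

**Assumption 3.** $f_\epsilon$ is ordinary smooth of order $\beta>1/2$, $\kappa v_n\to0$, and $\kappa^{1/2}b_n\to0$.

**Assumption 4.** $f_\epsilon$ is supersmooth of order $\gamma>0$, $\zeta<1/4$, and $\kappa^{1/2}b_n\to0$.

Assumptions 1–4 are contained in the assumptions of DOT with the same numbers, with two conventions made explicit. DOT write their moment condition as $E[Y^2|X^*,Z]<\infty$. Our condition $E[Y^2]<\infty$ covers it whether the conditional moment is understood to be bounded or only integrable. Also, the first entry of $\theta_0$ is the intercept $\mu$, as is implicit in their proof. We do not need their centering conditions, their lower bound on the density of $(X^*,Z)$, or their restriction $r=0$ in the supersmooth case.

**Theorem 1.** *Let Assumptions 1 and 2 hold, together with Assumption 3 or 4, and put*

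$$\rho_n=\begin{cases}\kappa^{\frac12}n^{\zeta+\frac{\zeta}{2\beta}-\frac12}+n^{-\frac{\alpha\zeta}{\beta}}+\kappa^{-2}&\text{under Assumption 3},\\[2pt] (\log n)^{-\frac\alpha\gamma}+\kappa^{-2}&\text{under Assumption 4}.\end{cases}$$

*Then, for $d=1,\ldots,D$,*

$$\|\hat\theta-\theta_0\|=O_p(\rho_n),\qquad \sup_{\mathcal I}|\hat g-g|=O_p(\kappa^{1/2}\rho_n),\qquad \sup_{[-1,1]}|\hat m_d-m_d|=O_p(\kappa^{1/2}\rho_n). \tag{3.1}$$

*The $L_2$ errors of $\hat g$ on $\mathcal I$ and of $\hat m_d$ on $[-1,1]$ are $O_p(\rho_n)$.*

**Remark 2.** [Comparison with Dong, Otsu and Taylor (2022)] Theorem 2 of DOT is the statement (3.1) with $\rho_n$ replaced by

$$\kappa v_n+\kappa^{1/2}b_n+\kappa^{-2}\quad\text{under Assumption 3},\qquad \kappa^{1/2}b_n+\kappa^{-2}\quad\text{under Assumption 4}.$$

The approximation term is the same as ours, and every other term is larger by the factor $\kappa^{1/2}$. Hence Theorem 1 implies all six bounds of their theorem.

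The next refinement is not needed for this implication. It follows by changing one inequality in the proof.

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that $E[Y^2|X^*,Z]$ is bounded. Then the conclusions of Theorem 1 hold with*

$$\rho_n=\kappa^{\frac12}n^{\zeta-\frac12}+n^{-\frac{\alpha\zeta}{\beta}}+\kappa^{-2}.$$

**Remark 3.** [Choice of tuning parameters] In the setting of Theorem 2 with $\alpha=2$, take $\zeta=\beta/(2\beta+5)$ and $\kappa$ of order $n^{1/(2\beta+5)}$. These choices satisfy Assumption 3, and give the $L_2$ rate $n^{-2/(2\beta+5)}$ and the uniform rate $n^{-3/(4\beta+10)}$. The former is the rate of Fan and Truong (1993) for a twice differentiable regression on one mismeasured covariate.

For $\alpha=2$, the discussion in DOT reports the uniform rate $n^{-6/(19+10\beta)}$, with $\kappa=n^{4/(19+10\beta)}$ and $\zeta=5\beta/(19+10\beta)$. At these values the term $\kappa^{3/2}v_n$ in their bound equals $n^{-1/(19+10\beta)}$, so that bound does not by itself give the reported rate. Under the conditions of Theorem 2 and with the tuning above, the estimator does achieve it, because $3/(4\beta+10)>6/(19+10\beta)$ for $\beta>1/2$.

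## 4. Conclusion

The first-stage rates of DOT follow from two properties of the ridge kernel: the size of its $L_2$ norm and its $L_2$ approximation error on a Sobolev ball. Given these, one least squares argument covers both ordinary smooth and supersmooth errors and yields smaller bounds. We have proved upper bounds only, and do not claim that the uniform rates are optimal.

## Appendix A. Proofs for Section 3

Write $B[F]=E\{\hat E[F]\}-E[F]$ for the bias, which is linear in $F$. For a vector $a$ partitioned in the same way as $P$, put

$$u_{a,d}=a_{(d)}'P_{(d)},\qquad N(a)=\sum_{d=0}^D\|u_{a,d}\|_\infty .$$

Then $a'P=\sum_{d=0}^Du_{a,d}$, and each $u_{a,d}$ depends only on $x$ and at most one coordinate of $z$. Assumption 2 (4) gives

$$N(a)\lesssim\kappa^{1/2}\|a\|,\qquad N(\theta_0)\lesssim1. \tag{A.1}$$

The first bound is the Cauchy–Schwarz inequality. For the second, the approximation condition at one fixed large $\kappa$ shows that $g$ is bounded on $\mathcal I$ and $m_d$ on $[-1,1]$. On $\mathcal I\times[-1,1]^D$, each $u_{\theta_0,d}$ is within $O(\kappa^{-2})$ of $\mu+g$ or of $m_d$.

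### A.1. Proof of Theorem 1.

Under Assumption 4, $\kappa$ is at most a power of $\log n$ and $v_n$ is a negative power of $n$, so $\kappa v_n=o(b_n)$. In both cases, therefore,

$$\kappa v_n+\kappa^{1/2}b_n\to0,\qquad \kappa^{1/2}v_n+b_n+\kappa^{-2}\lesssim\rho_n. \tag{A.2}$$

**Step 1: The Gram matrix.** We have $\|PP'\|=\|P\|^2\lesssim\kappa$. By Lemma 2, (A.1) and (A.2),

$$\|\hat M-M\|_{\rm op}\le\|\hat M-E\hat M\|+\sup_{\|a\|=1}\|B[PP']a\|=O_p(\kappa v_n+\kappa^{1/2}b_n)=o_p(1).$$

**Step 2: The residual moment.** Let $S=P(Y-P'\theta_0)$ and $\Delta=\hat E[S]-E[S]$. By (A.1), $\|S(y,x,z)\|\lesssim\kappa^{1/2}(1+|y|)$. Lemma 2 and (A.1) give

$$\|\Delta\|\le\|\hat E[S]-E\{\hat E[S]\}\|+\|B[PY]\|+\|B[PP']\theta_0\|=O_p(\kappa^{1/2}v_n+b_n). \tag{A.3}$$

If $X^*\in\mathcal I$, then $Y-P'\theta_0$ differs from $U$ by $O(\kappa^{-2})$ uniformly. Otherwise $P=0$. Since $E[PU]=0$, every vector $a$ satisfies

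$$|a'E[S]|\lesssim\kappa^{-2}E|a'P|\le\kappa^{-2}(a'Ma)^{1/2}. \tag{A.4}$$

**Step 3: The normal equations.** By Step 1, the event $\|\hat M-M\|_{\rm op}\le\underline\lambda/2$ has probability tending to one. On this event, $a'\hat Ma\ge a'Ma/2$ for all $a$. Hence $\hat M$ is invertible, and $\delta=\hat\theta-\theta_0$ satisfies

$$\hat M\delta=\hat E[PY]-\hat E[PP']\theta_0=\Delta+E[S].$$

Put $s=(\delta'M\delta)^{1/2}$, so that $\|\delta\|\le\underline\lambda^{-1/2}s$. Applying (A.4) with $a=\delta$ gives

$$\tfrac12s^2\le\delta'\hat M\delta=\delta'\Delta+\delta'E[S]\lesssim s\,(\|\Delta\|+\kappa^{-2}).$$

Thus $\|\delta\|\lesssim\|\Delta\|+\kappa^{-2}$ on this event, and $\|\delta\|=O_p(\rho_n)$ by (A.2) and (A.3).

Finally, by Assumption 2 (4), the uniform errors of $\hat g$ and $\hat m_d$ are at most $\|\delta\|\sup_{x,z}\|P\|+O(\kappa^{-2})=O_p(\kappa^{1/2}\rho_n)$. By orthonormality, their $L_2$ errors are at most $\|\delta\|+O(\kappa^{-2})=O_p(\rho_n)$. $\square$

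### A.2. Proof of Theorem 2.

It suffices to show that $\|\hat E[S]-E\{\hat E[S]\}\|=O_p(\kappa^{1/2}n^{\zeta-1/2})$ and to use this bound in (A.3).

Let $(V,W)$ be admissible, and let $H(x,w)$ be bounded and vanish for $x\notin\mathcal I$. Put $G(\xi,w)=\int H(x,w)L_n(x-\xi)dx$. Since $|R_n|\le n^\zeta$, Plancherel's theorem gives $\|G(\cdot,w)\|_2\le n^\zeta\|H(\cdot,w)\|_2$.

By the independence of $\epsilon$, the conditional moment $E[V^2|X,W]$ is bounded. Also, $f_{X|W=w}=f_{X^*|W=w}*f_\epsilon$ is at most $\|f_{X^*|W=w}\|_2\|f_\epsilon\|_2\lesssim1$, by Assumption 2 (2). Therefore

$$\operatorname{Var}(\hat E[VH])\le n^{-1}E[V^2G(X,W)^2]\lesssim n^{-1}E\|G(\cdot,W)\|_2^2\le n^{2\zeta-1}E\|H(\cdot,W)\|_2^2.$$

Now $S=PY-\sum_{d=0}^DPu_{\theta_0,d}$. In each of these $D+2$ vectors, every entry has the form $VH$ for an admissible pair, and by (A.1) the squares of the corresponding functions $H$ sum to at most a constant times $\|P\|^2\lesssim\kappa$. Each vector thus has total variance $O(\kappa n^{2\zeta-1})$, and Chebyshev's inequality completes the proof. $\square$

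## Appendix B. Lemmas

Both lemmas are stated under the assumptions of Theorem 1.

**Lemma 1.** *We have $\|L_n\|_2\lesssim n^{1/2}v_n$. Moreover, $\|L_n*f_\epsilon*\psi-\psi\|_2\lesssim b_n$ uniformly over integrable $\psi\in\mathcal F_{\alpha,c}$.*

*Proof.* From (2.1), $|R_n|\le\min\{n^\zeta,\,n^{2\zeta}|f_\epsilon^{\rm ft}|\}$. In the supersmooth case, this gives $\|L_n\|_2\le n^{2\zeta}\|f_\epsilon\|_2\lesssim n^{1/2}v_n$. In the ordinary smooth case, use the first bound for $|t|\le T=n^{\zeta/\beta}$ and the second for $|t|>T$. Since $\beta>1/2$,

$$\|L_n\|_2^2\lesssim n^{2\zeta}T+n^{4\zeta}T^{1-2\beta}=2nv_n^2.$$

Next, $R_nf_\epsilon^{\rm ft}=\min\{1,n^\zeta|f_\epsilon^{\rm ft}|\}^{r+2}$ lies in $[0,1]$ and equals one unless $|f_\epsilon^{\rm ft}(t)|<n^{-\zeta}$. At such $t$, the lower bound on $|f_\epsilon^{\rm ft}|$ forces $|t|\gtrsim n^{\zeta/\beta}$ in the ordinary smooth case and $|t|\gtrsim(\log n)^{1/\gamma}$ in the supersmooth case. In either case $1\lesssim b_n^2(1+t^2)^\alpha$ there. Hence

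$$2\pi\|L_n*f_\epsilon*\psi-\psi\|_2^2=\int|1-R_nf_\epsilon^{\rm ft}|^2|\psi^{\rm ft}|^2dt\lesssim b_n^2\int(1+t^2)^\alpha|\psi^{\rm ft}|^2dt\le c\,b_n^2.\qquad\square$$

**Lemma 2.**

**(1):** *Let $F$ be vector or matrix valued, vanish for $x\notin\mathcal I$, and satisfy $\|F(y,x,z)\|\le A(1+|y|)$. Then $E\|\hat E[F]-E\{\hat E[F]\}\|^2\lesssim A^2v_n^2$.*

**(2):** *$\|B[PY]\|\lesssim b_n$, and $\|B[PP']a\|\lesssim b_nN(a)$ for every vector $a$.*

*Proof.* For (1), the summands in (2.2) are i.i.d. By the Cauchy–Schwarz inequality, the $j$th has norm at most $A(1+|Y_j|)|\mathcal I|^{1/2}\|L_n\|_2$. The claim follows from $E[Y^2]<\infty$ and Lemma 1.

For (2), let $(V,W)$ be admissible, and let $H(x,w)$ be bounded and vanish for $x\notin\mathcal I$. The function $\psi_W$ is almost surely integrable because $E|V|<\infty$. By its definition and the independence of $\epsilon$,

$$E[VH(X^*,W)|W]=\int H(x,W)\psi_W(x)\,dx,\qquad E[VL_n(x-X)|W]=(L_n*f_\epsilon*\psi_W)(x).$$

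The bound on the summands in part (1) justifies Fubini's theorem in (2.2). The Cauchy–Schwarz inequality, Assumption 2 (2) and Lemma 1 then give

$$|B[VH]|=\Big|E\int H(x,W)\,(L_n*f_\epsilon*\psi_W-\psi_W)(x)\,dx\Big|\lesssim b_n\,E\|H(\cdot,W)\|_2. \tag{B.1}$$

Let $e$ be any unit vector of the same length as $P$. By orthonormality, $\|u_{e,0}\|_2\le|\mathcal I|^{1/2}+1$, and $E\|u_{e,d}(\cdot,Z)\|_2^2\le|\mathcal I|\,\|f_{Z_d}\|_\infty$ for $d\ge1$. The density $f_{Z_d}$ is bounded because $f_Z$ is bounded and supported on a cube. Hence $E\|u_{e,d}(\cdot,Z)\|_2\lesssim1$ for all $d$.

The function $u_{e,d}$ involves at most one coordinate of $z$, and $u_{e,d}u_{a,d'}$ at most two. So (B.1) applies to the former with $V=Y$ and to the latter with $V=1$:

$$|e'B[PY]|\le\sum_{d=0}^D|B[Yu_{e,d}]|\lesssim b_n,$$

$$|e'B[PP']a|\le\sum_{d,d'=0}^D|B[u_{e,d}u_{a,d'}]|\lesssim b_n\sum_{d'=0}^D\|u_{a,d'}\|_\infty=b_nN(a).$$

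Taking the supremum over $e$ proves (2). $\square$
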